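# Optimal Random Projections for Linear Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ labelled points in $\mathbb R^d$ whose data matrix has rank $\rho$. Paul, Boutsidis, Magdon-Ismail and Drineas showed that an oblivious projection to $\tilde O(\rho/\epsilon^2)$ dimensions increases the radius-to-margin ratio of the linear support vector machine by a factor of at most $1+O(\epsilon)$. We determine the optimal dimension. For separable data it is
$$\Theta\Big(\frac{\rho}{\epsilon}+\frac{\min\{\rho,\log n\}+\log(1/\delta)}{\epsilon^2}\Big),$$
capped at $d$, where $\delta$ is the failure probability. This is up to a factor $1/\epsilon$ below the dimension of any oblivious $\epsilon$-subspace embedding. For the soft margin the first term becomes $\rho/(\epsilon\theta)$, where $\theta\in[\epsilon,1/2]$ measures the permitted growth of the hinge loss. Our upper bounds hold with an effective rank in place of $\rho$, which answers the question of Paul et al. on approximately low-rank matrices. Our lower bounds hold for every oblivious linear map.

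## 1. Introduction

Given points $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i\in\{-1,+1\}$ and a penalty $C>0$, the linear support vector machine (SVM) solves
$$\min_{w,b}\ \tfrac12\|w\|^2+C\sum_{i=1}^n\xi_i,\qquad \xi_i=\big(1-y_i(\langle w,x_i\rangle+b)\big)_+ .\tag{1}$$
The margin of the solution is $\gamma^*=1/\|w^*\|$. Classical generalization bounds are governed by $B^2/\gamma^{*2}$, where $B$ is the radius of the smallest ball containing the data. We ask how far the dimension can be reduced, by a linear map chosen without seeing the data, before this ratio grows by more than a factor $1+\epsilon$.

Paul et al. [2014] obtain such a map by preserving every vector in the span of the data to accuracy $\epsilon$. We show that this accuracy is needed on only $n+1$ vectors. On the rest of the span, accuracy of order $\sqrt\epsilon$ is enough, and if the data lie near a low-dimensional subspace, most of the span need not be preserved at all.

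### 1.1 Notation and SVM Basics

The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i^T$ and rank $\rho$. Unmarked norms are Euclidean, and $c,c_1,c_2,\dots$ are positive absolute constants. Both labels are assumed to occur. We call $\xi_i$ the slack at $x_i$, and write $H=\sum_i\xi_i$ for the hinge loss of an optimal solution $(w^*,b^*)$. Both $w^*$ and $H$ are unique. For separable data we also allow $C=\infty$, the hard margin; then $H=0$ and we read $CH$ as $0$.

An optimal dual solution $\alpha$ satisfies
$$0\le\alpha_i\le C,\qquad \sum_i\alpha_iy_i=0,\qquad w^*=\sum_i\alpha_iy_ix_i,\qquad \sum_i\alpha_i=\|w^*\|^2+CH.\tag{2}$$
If $w^*=0$, the same $\alpha$ certifies that the zero vector stays optimal, with the same loss, after any linear map. We therefore assume $w^*\neq0$ and put $\mu=1+CH/\|w^*\|^2$. For the hard margin, $\mu=1$.

Let $\tau_k$ be the least number such that all points lie within distance $\tau_k$ of one affine subspace of dimension at most $k$. Then $\tau_0=B$, $\tau_\rho=0$, and $\tau_k$ is at most the $(k+1)$-st singular value of $X$. Let $\Lambda(s)=s\log(2+n/s)$ and $\Lambda(0)=0$; this function is increasing and subadditive. The *effective rank* at accuracy $\nu$ is
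$$\hat\rho(\nu)=\min_{0\le k\le\rho}\Big\{k+\Lambda\Big(\frac{\tau_k^2}{\nu\gamma^{*2}}\Big)\Big\}\ \le\ \rho .$$
Throughout, $\ell=\min\{\rho,\log n\}+\log(1/\delta)$.

### 1.2 Dimension Reduction

For $R\in\mathbb R^{d\times r}$ we solve (1) on the rows of $XR$, with the same $C$, and mark the resulting quantities with a tilde. The guarantee of Paul et al. has the form
$$\frac{\tilde B^2}{\tilde\gamma^{*2}}\le(1+\epsilon)\frac{B^2}{\gamma^{*2}} .\tag{3}$$
For $C=\infty$, (3) includes the assertion that the projected data are separable. For finite $C$, a one-sided bound is also met by $R=0$, as Kapralov et al. [2016] observed. We therefore control the training loss as well:
$$C\tilde H\le CH+\theta\|w^*\|^2 .\tag{4}$$

### 1.3 Our Contribution

We state the main theorem for Gaussian and sign matrices. Section 2 transfers it to the randomized Hadamard transform.

**Theorem 1.** *Let $0<\epsilon\le\theta\le1/2$, $\delta\in(0,1)$ and $C\in(0,\infty]$. Let $A\in\mathbb R^{r\times d}$ be a normalized Gaussian or sign matrix with*
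$$r\ \ge\ c\left(\frac{\hat\rho(\epsilon\theta/\mu^2)}{\epsilon\theta}+\frac{\ell}{\epsilon^2}\right),$$
*and let $R=\sqrt{1-\theta/4}\,A^T$. Then (3) and (4) hold with probability at least $1-\delta$.*

Taking $\theta=1/2$ gives the conclusion of the main theorem of Paul et al., for every $C$, with
$$r=O\big(\rho/\epsilon+\ell/\epsilon^2\big).$$
For the hard margin this choice costs nothing, and the scaling of $R$ has no effect. For the soft margin, the scaling is equivalent to lowering the penalty to $(1-\theta/4)C$.

The theorem also applies to matrices of full rank. For example, if separable data lie within $O(\gamma^*)$ of a $k$-dimensional subspace, then $r=O(k/\epsilon+\log(n/\delta)/\epsilon^2)$ suffices for the hard margin, however large $\rho$ and $B/\gamma^*$ are.

The parameters $\theta$ and $\mu$ arise from solving the projected problem at a prescribed penalty. Both disappear if one instead minimizes the hinge loss under a norm constraint, as the next theorem shows.

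**Theorem 2.** *Let $\epsilon\in(0,1/2]$ and $R=A^T$, with $A$ as above and $r\ge c(\hat\rho(\epsilon)/\epsilon+\ell/\epsilon^2)$. With probability at least $1-\delta$, the projected data have a classifier $(z,b')$ such that $\tilde B^2\|z\|^2\le(1+\epsilon)B^2/\gamma^{*2}$ and the slack at every point is at most $1+\epsilon$ times that of $(w^*,b^*)$.*

These dimensions cannot be improved.

**Theorem 3.** *There is an absolute constant $\rho_0$ with the following property. Let $\rho_0\le\rho\le\min\{n,d\}$ and $\epsilon,\delta\in(0,1/100]$. Let $R\in\mathbb R^{d\times r}$ be any random matrix, and consider data sets with at most $n$ points and rank at most $\rho$.*

*(a) Let $k\ge0$ and $\kappa\ge2$. Suppose that for every separable data set with $\tau_k\le\kappa\gamma^*$, (3) holds for $C=\infty$ with probability at least $1-\delta$. Then*
$$r=\Omega\left(\min\left\{d,\ \frac{\min\{\rho,\,k+\Lambda(\kappa^2/\epsilon)\}}{\epsilon}+\frac\ell{\epsilon^2}\right\}\right).$$

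*(b) Let $\theta\in[\epsilon,1/2]$. Suppose that for every data set and every admissible $C\in(0,\infty]$, (3) and (4) hold with probability at least $1-\delta$. Then*
$$r=\Omega\left(\min\left\{d,\ \frac{\rho}{\epsilon\theta}+\frac\ell{\epsilon^2}\right\}\right).$$

Both bounds are matched by Theorem 1 or by the identity map. In part (a), $k=\rho$ describes all separable data of rank at most $\rho$, and $k=0$ describes those with $B/\gamma^*\le\kappa$. When the rank term dominates, we also find the leading constant.

**Theorem 4.** *Fix $\epsilon>0$ and $\delta\in(0,1/2)$. Let $\rho\to\infty$ with $d\ge2\rho$ and $4\rho\le n\le e^{o(\rho)}$. Consider the least $r$ for which some random $R$ satisfies (3) for $C=\infty$, with probability at least $1-\delta$, on every separable set of at most $n$ points and rank at most $\rho$. It equals*
$$(1+o(1))\,\frac{(1+\epsilon)\rho}{\epsilon+\rho/d}.$$

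### 1.4 Prior work

The closest result is the main theorem of Paul et al. [2014]. It uses the randomized Hadamard transform with $r=\rho\epsilon^{-2}$ times two logarithmic factors. Its proof uses the identity $\sum_i\alpha_i=\|w^*\|^2$, which by (2) requires $H=0$; our argument does not need it. Kapralov et al. [2016] gave a two-sided margin bound under the same subspace embedding hypothesis.

That hypothesis can be met with $r=O(\rho/\epsilon^2)$ by Gaussian matrices, by sparse matrices [Chenakkod et al. 2024; Heidary 2026] and by two Hadamard rounds [Yang 2026]. This is the best bound in terms of the rank that we know of. Better embeddings cannot lower it, because an oblivious subspace embedding needs $\Omega(\min\{d,\rho/\epsilon^2\})$ dimensions [Nelson and Nguyen 2014].

A second line of work preserves the inner products $\langle w^*,x_i\rangle$ one at a time [Arriaga and Vempala 2006; Balcan et al. 2006; Shi et al. 2012]. For relative error this needs $r=O((B/\gamma^*)^2\epsilon^{-2}\log(n/\delta))$. The case $k=0$ of Theorem 2 contains this bound, with a refined logarithm of the kind found by Alon and Klartag [2017] for inner products.

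Pilanci and Wainwright [2015] sketch the dual of the squared-hinge SVM, with dimension $\epsilon^{-2}$ times a squared Gaussian width. Spectral decay has been used to recover the solution vector [Zhang et al. 2013; Lacotte and Pilanci 2020] and to bound the objective loss of projected linear programs [Vu et al. 2026]. These results concern quantities other than (3).

Several of our tools are borrowed.

- That accuracy $\sqrt\epsilon$ can give a $(1+\epsilon)$-approximation is the idea behind the least-squares bound of Sarlós [2006] and its ridge versions [Avron et al. 2017; Kacham and Woodruff 2022]. Our upper bound for separable data of exact rank adapts that idea.
- Lemma 6 uses Maurey's sampling argument [Pisier 1981].
- Confining an SVM solution to a ball by means of a primal and a dual point is familiar from safe screening [Ogawa et al. 2013].
- Randomly rotating the input is a standard step in lower bounds [Kane et al. 2011; Nelson and Nguyen 2014].
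- Theorem 4 is an SVM counterpart of the sharp least-squares analysis of Epperly and Webber [2026].

## 2. Random Projection Matrices

A matrix $A$ has *distortion $\zeta$* on a set $T$ if $\big|\|Ax\|^2-\|x\|^2\big|\le\zeta\|x\|^2$ for all $x\in T$. The upper bounds use randomness only through the Johnson–Lindenstrauss property:

> **(JL)** For $\zeta,\delta\in(0,1)$ and any $N$ fixed vectors, $A$ has distortion $\zeta$ on them with probability at least $1-\delta$, provided $r\ge c\,\zeta^{-2}\log(2N/\delta)$.

This holds for independent $N(0,1/r)$ entries, for independent $\pm1/\sqrt r$ entries, and for a uniformly random orthogonal projection scaled by $\sqrt{d/r}$ [Dasgupta and Gupta 2003; Achlioptas 2003].

The randomized Hadamard transform applies random signs, then the normalized Hadamard matrix, and then samples and rescales $r$ coordinates. It satisfies (JL) once the bound on $r$ is multiplied by $O(\log^4(ed)\log^2(2/\delta))$ [Oymak et al. 2018, Theorem 3.3]. Theorems 1 and 2 therefore hold for it with this extra factor.

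To remove the factor, apply the Hadamard transform with the enlarged dimension $r_1$, and then an $r\times r_1$ sign matrix. Two maps of distortion $\zeta/3$ compose to one of distortion $\zeta$. The product thus achieves the dimension $r$ of Theorem 1, and it can be applied to $X$ in time $O(nd\log r_1+nrr_1)$ [Ailon and Liberty 2009].

## 3. A Coarse Embedding Preserves the Geometry of SVM

We begin with a standard consequence of (JL).

**Lemma 5.** *Let $T$ be a union of $N$ subspaces of dimension at most $m$. If $A$ satisfies (JL) and $r\ge c\,\zeta^{-2}(m+\log(2N/\delta))$, then $A$ has distortion $\zeta$ on $T$ with probability at least $1-\delta$.*

*Proof.* The unit sphere of each subspace has a $1/4$-net of size at most $9^m$. The norm of a quadratic form is at most twice its largest absolute value on such a net. Apply (JL) with $\zeta/2$ to the union of the nets. ∎

Multiplying the points by $\|w^*\|$ and dividing $C$ by $\|w^*\|^2$ changes none of our statements. So we assume that $w=w^*$ is a unit vector, and then $CH=\mu-1$.

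Translating the points changes only the bias. For a fixed $k$, we may therefore write
$$x_i=f_i+q_i,\qquad f_i\in F,\qquad\|q_i\|\le\tau_k,$$
where $F$ is a linear subspace of dimension at most $k+1$ that contains $w$. Let $\mathcal F_s$ be the union of the subspaces $F+\operatorname{span}\{q_i:i\in I\}$ over $|I|\le s$.

The next lemma corrects $Aw$ so that it classifies the projected points almost as $w$ classifies the original ones. The correction has length at most $\sqrt\nu$ but is nearly orthogonal to $Aw$, so it contributes little to the squared norm.

**Lemma 6.** *Let $\nu\in(0,1/16]$ and $\mu_0\ge1$, and let $s\ge\mu_0^2\tau_k^2/\nu$ be an integer. Suppose $A$ has distortion $\zeta=\sqrt\nu/8$ on $\mathcal F_s$. Then there is a classifier $(z,b')$ whose slack at $Ax_i$ is at most $(1+\nu/\mu_0)\xi_i$ for all $i$, and*
$$\|z-Aw\|^2\le\nu,\qquad\langle z,Aw\rangle\le1+\nu,\qquad\|z\|^2\le2+3\nu-\|Aw\|^2 .\tag{5}$$
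*If $\tau_k=0$, it makes exactly the same predictions as $(w,b^*)$.*

*Proof.* Put $\phi(x)=\langle w,x\rangle-\langle Aw,Ax\rangle$. Each subspace in $\mathcal F_s$ contains $w$, and the form $I-A^TA$ has norm at most $\zeta$ on it. Hence
$$|\phi(x)|\le\zeta\|x\|\le2\zeta\|Ax\|\qquad(x\in\mathcal F_s).$$
Let $\eta=4\zeta\tau_k/\sqrt s$, with $\eta=0$ if $\tau_k=0$. Then $\eta\le\nu/(2\mu_0)$. We claim that for all $f\in F$ and $\beta\in\mathbb R^n$, the vector $x=f+\sum_i\beta_iq_i$ satisfies
$$\phi(x)\le2\zeta\|Ax\|+\eta\|\beta\|_1 .\tag{6}$$

This is immediate if $\tau_k=0$ or $\beta=0$. Otherwise, draw independent indices $i_1,\dots,i_s$ with probabilities $|\beta_i|/\|\beta\|_1$, and set
$$\hat x=f+\frac{\|\beta\|_1}{s}\sum_{j=1}^s\operatorname{sign}(\beta_{i_j})\,q_{i_j}\in\mathcal F_s .$$
Then $\mathbb E\hat x=x$. Since $\|Aq_i\|\le2\tau_k$, we have $\mathbb E\|A\hat x-Ax\|^2\le4\tau_k^2\|\beta\|_1^2/s$. Now $\phi(x)=\mathbb E\phi(\hat x)\le2\zeta\,\mathbb E\|A\hat x\|$ gives (6).

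Regard both sides of (6) as functions of $(f,\beta)$. The right side is the support function of the compact convex set of linear functionals
$$(f,\beta)\mapsto\langle e,Ax\rangle+\langle g,\beta\rangle,\qquad\|e\|\le2\zeta,\quad\|g\|_\infty\le\eta .$$
The left side is linear, so by separation it belongs to this set. Take the corresponding $e$ and put $z_0=Aw+e$. Evaluating at $x=w$ and at $x=f_i+q_i$ gives
$$\langle z_0,Aw\rangle=1,\qquad|\langle z_0,Ax_i\rangle-\langle w,x_i\rangle|\le\eta .$$

Set $(z,b')=(z_0,b^*)/(1-\eta)$. Since $y_i(\langle z_0,Ax_i\rangle+b^*)\ge1-\eta-\xi_i$, the new slack is at most $\xi_i/(1-\eta)\le(1+\nu/\mu_0)\xi_i$. Also $\langle z,Aw\rangle=1/(1-\eta)\le1+\nu$, and
$$\|z-Aw\|=\frac{\|e+\eta Aw\|}{1-\eta}\le4\zeta+4\eta\le\frac{\sqrt\nu}2+2\nu\le\sqrt\nu .$$
The last part of (5) follows from $\|z\|^2=\|z-Aw\|^2+2\langle z,Aw\rangle-\|Aw\|^2$. ∎

For the soft margin, the existence of a good classifier does not by itself bound the norm of the minimizer. This is where the scaling of $R$ is used.

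**Theorem 7.** *Let $0<\epsilon\le\theta\le1/2$, $\nu=\epsilon\theta/100$, $\lambda=1-\theta/4$ and $s=\lceil\mu^2\tau_k^2/\nu\rceil$. Suppose $A$ has distortion $\sqrt\nu/8$ on $\mathcal F_s$ and distortion $\epsilon/10$ on $w$. Then for $R=\sqrt\lambda A^T$, inequality (4) holds and*
$$\lambda\|\tilde w^*\|^2\le1+\epsilon/3 .$$

*Proof.* Take $z$ from Lemma 6 with $\mu_0=\mu$. By (5),
$$\|z\|^2\le1+3\nu+\epsilon/10\le1+0.115\,\epsilon\le1.06 .$$
Put $v=\sqrt\lambda\,\tilde w^*$. If $C=\infty$, then $z$ has zero slack on the points $Ax_i$. So these points are separable, $v$ is their hard-margin solution, and $\|v\|\le\|z\|$.

Now let $C<\infty$. Let $L(u)$ be the hinge loss of $u$ on the points $Ax_i$, minimized over the bias. This function is convex, $v$ minimizes $\frac12\|u\|^2+\lambda CL(u)$, and $L(v)=\tilde H$. Thus $-v$ is a subgradient of $\lambda CL$ at $v$. Since $CL(z)\le(1+\nu/\mu)CH\le CH+\nu$, we obtain
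$$\lambda C(\tilde H-H)\le\nu+\langle v,z-v\rangle .\tag{7}$$
In the other direction, (2) gives
$$C\tilde H\ge\sum_i\alpha_i\big(1-y_i(\langle v,Ax_i\rangle+\tilde b^*)\big)=1+CH-\langle v,Aw\rangle .$$
By (5), this implies
$$C(\tilde H-H)\ge\langle z-v,Aw\rangle-\nu .\tag{8}$$
Together, (7) and (8) give $\langle v-z,\,v-\lambda Aw\rangle\le2\nu$.

Write $h=v-z$ and $\vartheta=\theta/4$, so that $v-\lambda Aw=h+\vartheta z+\lambda(z-Aw)$. Then
$$\|h\|^2+\vartheta\langle h,z\rangle\le2\nu+\sqrt\nu\,\|h\|\le\tfrac52\nu+\tfrac12\|h\|^2,$$
that is,
$$\|h\|^2+2\vartheta\langle h,z\rangle\le5\nu .\tag{9}$$
Because $\vartheta\le1$, it follows that
$$\|v\|^2-\|z\|^2=\|h\|^2+2\langle h,z\rangle\le5\nu/\vartheta=\epsilon/5 .$$
Hence $\|v\|^2\le1+\epsilon/3$.

Inequality (9) also gives $\|h\|\le2\vartheta\|z\|+\sqrt{5\nu}$, and $\langle v,z-v\rangle=-\langle z,h\rangle-\|h\|^2\le\|z\|\|h\|$. Substituting in (7) and using $\nu\le\theta^2/100$,
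$$\lambda C(\tilde H-H)\le\nu+2\vartheta\|z\|^2+\sqrt{5\nu}\,\|z\|\le(0.005+0.53+0.24)\,\theta\le\tfrac78\theta .$$
Since $\lambda\ge7/8$, this proves (4). ∎

The radius is handled, as in Paul et al., by projecting the centre of the enclosing ball.

**Lemma 8.** *If $r\ge c\,\ell/\epsilon^2$, then with probability at least $1-\delta/2$, the matrix $A$ has distortion $\epsilon/10$ on $w$ and the points $Ax_i$ lie in a ball of squared radius $(1+\epsilon/10)B^2$.*

*Proof.* Let $x_B$ be the centre of the smallest enclosing ball. It suffices to have distortion $\epsilon/10$ on $w$ and on the $n$ vectors $x_i-x_B$. Since $x_B$ is in the convex hull of the data, these vectors lie in one subspace of dimension at most $\rho$. Apply Lemma 5 if $\rho\le\log n$, and (JL) otherwise. ∎

*Proof of Theorem 1.* Suppose first that $\rho>\log n$, and let $k$ attain the minimum in $\hat\rho=\hat\rho(\epsilon\theta/\mu^2)$. Take $s$ as in Theorem 7 and $s'=\min\{s,n\}$. The set $\mathcal F_s$ is a union of $\binom n{s'}$ subspaces of dimension at most $k+1+s'$. Monotonicity and subadditivity of $\Lambda$ give
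$$k+1+s'+\log\binom n{s'}=O(k+1+\Lambda(s))=O(\hat\rho+\log n).$$
If $\rho\le\log n$, take $k=\rho$ instead. Then $s=0$ and the left side is $\rho+1$.

In both cases, Lemma 5 gives distortion $\sqrt{\epsilon\theta}/80$ on $\mathcal F_s$, with probability at least $1-\delta/2$, once $r\ge c(\hat\rho+\ell)/(\epsilon\theta)$. Our hypothesis covers this because $\theta\ge\epsilon$. On the intersection of this event with that of Lemma 8, Theorem 7 gives (4) and
$$\tilde B^2\|\tilde w^*\|^2\le(1+\epsilon/10)B^2\cdot\lambda\|\tilde w^*\|^2\le(1+\epsilon/10)(1+\epsilon/3)B^2\le(1+\epsilon)B^2 .\qquad∎$$

*Proof of Theorem 2.* Apply Lemma 6 with $\nu=\epsilon/200$, $\mu_0=1$ and $s=\lceil\tau_k^2/\nu\rceil$. By the same count, its hypothesis holds with probability at least $1-\delta/2$. Lemma 8 and (5) then give $\|z\|^2\le1+\epsilon/3$ and $\tilde B^2\le(1+\epsilon/10)B^2$. ∎

Theorem 1 also holds for $\varepsilon$-insensitive SVM regression with finite $C$, with $\rho$ in place of $\hat\rho$ and $H$ denoting the regression loss. Take $k=\rho$. Lemma 6 then preserves all predictions, which gives (7). For (8), use $C(|t|-\varepsilon)_+\ge\alpha_it-\varepsilon|\alpha_i|$ together with the duality relations $\sum_i\alpha_i=0$, $w^*=\sum_i\alpha_ix_i$ and $y^T\alpha-\varepsilon\|\alpha\|_1=\|w^*\|^2+CH$. The rest of the proof is unchanged.

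## 4. Lower Bounds

All our hard instances are *symmetric*: the negative examples are the negatives of the positive ones. Linear maps preserve this property, and zero bias is optimal for such data. If $K$ is the convex hull of the positive examples, the radius is $\max_K\|x\|$ and the hard margin is $\min_K\|x\|$.

We may assume $r\le d$. We may also increase $r$ by appending zero columns to $R$.

**Lemma 9.** *Let $u$ be uniform on the unit sphere of $\mathbb R^D$, and let $S_m=m^{-1/2}\sum_{i\le m}|u_i|$ for $1\le m\le D$. Then*
$$\Pr\big[S_m\ge c_1\sqrt{m/D}\big]\ge0.99,\qquad\Pr\big[S_m\ge\sqrt{L/D}\big]\ge e^{-7L}\quad(1\le L\le D/2).$$

*Proof.* Write $u=g/\|g\|$ with $g$ standard Gaussian. By Markov's inequality, $\|g\|\le15\sqrt D$ except with probability $1/225$. Likewise, at least half of $|g_1|,\dots,|g_m|$ exceed $1/400$, except with probability $1/250$. This proves the first bound.

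For the second, $S_m\ge m^{-1/2}\sum_{i\le m}u_i$, which has the law of $u_1$. The events $g_1\ge2\sqrt L$ and $\sum_{i>1}g_i^2\le2D$ are independent and together imply $u_1\ge\sqrt{L/D}$. Their probabilities are at least $e^{-9L/2}/\sqrt{2\pi}$ and $1/2$. ∎

### 4.1 Separable data

We first reduce an arbitrary $R$ to a uniformly random orthogonal projection $P$ of rank $r$. For a symmetric separable data set, call $P$ *bad* if some $x,x'\in K$ satisfy
$$\|Px\|^2>(1+\epsilon)(B/\gamma^*)^2\,\|Px'\|^2 .$$

**Lemma 10.** *Suppose that on every rotation of this data set, $R$ satisfies (3) for $C=\infty$ with probability at least $1-\delta$. Then $\Pr[P\text{ is bad}]\le2\delta$.*

*Proof.* Fix $R$ and write $R^T=TQ^T$, where $T$ is $r\times r$ and $Q$ has orthonormal columns. Rotate the data by a Haar matrix $O$. Then $Q^TO$ has the law of $WU$, where $U$ is a uniformly random $r\times d$ matrix with orthonormal rows and $W$ is an independent $r\times r$ Haar matrix.

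Condition on $U$ such that $P=U^TU$ is bad, with witnesses $x,x'$. If $Ux'=0$, the projected data are not separable. Otherwise, a reflection exchanges the directions of $Ux$ and $Ux'$. So with probability at least $1/2$ over $W$,
$$\frac{\|TWUx\|}{\|Ux\|}\ge\frac{\|TWUx'\|}{\|Ux'\|},$$
and then (3) fails. Averaging over $O$ and $R$ gives $\delta\ge\frac12\Pr[P\text{ is bad}]$. ∎

**The instances.** Let $e_0,\dots,e_{d-1}$ be the standard basis. Split the coordinates $1,\dots,m$ into $s$ blocks of size $j$, so that $m=sj$. The positive examples of $\mathcal D(s,j,t)$ are the points $e_0+t\sigma/\sqrt j$, where $\sigma$ is a sign vector supported on one block.

This data set has $s2^{j+1}$ points, rank $m+1$, margin $1$ and $B^2=1+t^2$. Averaging over the blocks shows that $K$ contains
$$e_0+a\sigma/\sqrt m\qquad\text{for all }\sigma\in\{\pm1\}^m\text{ and }0\le a\le t/\sqrt s .\tag{10}$$

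**The projection.** Suppose $400\le r\le d/3$. Let $p=\|Pe_0\|^2$ and write $Pe_0=pe_0+\sqrt{p(1-p)}\,u$. By invariance, $u$ is a uniform unit vector in $e_0^\perp$, independent of $p$.

Put $f=\sqrt p\,e_0+\sqrt{1-p}\,u$. Given $(p,u)$, the matrix $P-ff^T$ is a uniform projection of rank $r-1$ in $\{e_0,u\}^\perp$. So for any $q\perp e_0$ chosen as a function of $(p,u)$,
$$\|P(e_0+q)\|^2=\big(\sqrt p+\sqrt{1-p}\,\langle u,q\rangle\big)^2+\big(\|q\|^2-\langle u,q\rangle^2\big)p' .\tag{11}$$
Here $p\sim\mathrm{Beta}(\frac r2,\frac{d-r}2)$, and $p'\sim\mathrm{Beta}(\frac{r-1}2,\frac{d-r-1}2)$ is independent of $(p,u)$.

We have $\mathbb E(p-r/d)^2\le2r/d^2$ and $\mathbb E(p'-r/d)^2\le3r/d^2$. Hence the event
$$\mathcal E=\big\{|p-r/d|\le10\sqrt r/d\ \text{ and }\ |p'-r/d|\le10\sqrt r/d\big\}$$
has probability at least $0.95$, and it is independent of $u$. On $\mathcal E$, both $p$ and $p'$ lie in $[\frac r{2d},\frac{3r}{2d}]\subset(0,\frac12]$.

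*Proof of Theorem 3(a).* We prove the two terms separately.

*The term $\ell/\epsilon^2$.* Use $\mathcal D(1,j,1)$ with $j=\min\{\rho-1,\lfloor\log_2n\rfloor-1\}$. It is in the class, since $\tau_k\le B=\sqrt2$. Let
$$L=\max\Big\{c_1^2j,\ \min\big\{\tfrac d3,\ \tfrac1{14}\log\tfrac1\delta\big\}\Big\}.$$
For large $\rho_0$ we have $L\ge1600$. Suppose $r\le\min\{d/3,\,L/(40\epsilon^2)\}$, and pad so that $r\ge400$.

Let $q=\operatorname{sign}(u_1,\dots,u_j)/\sqrt j$. By Lemma 9, $\langle u,q\rangle\ge\sqrt{L/d}$ with probability at least $\sqrt\delta$. If $\mathcal E$ also holds, then (11) and $1-p\ge p'$ give
$$\|P(e_0+q)\|^2\ge p+p'+2\sqrt{p(1-p)}\,\langle u,q\rangle\ge2p-\frac{20\sqrt r}d+\frac{\sqrt{Lr}}d\ge2p+\frac{\sqrt{Lr}}{2d}.$$
Since $\sqrt{Lr}/(2d)>3\epsilon r/d\ge2\epsilon p$, the pair $(e_0+q,\,e_0)$ makes $P$ bad. This has probability at least $0.95\sqrt\delta>2\delta$, contradicting Lemma 10. Hence $r=\Omega(\min\{d,\ell/\epsilon^2\})$.

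*The rank term.* We claim that if the class contains $\mathcal D(s,j,t)$ with $t^2\ge\epsilon s$, then $r=\Omega(\min\{d,m/\epsilon\})$.

By the first part, we may assume that $\min\{d,m/\epsilon\}$ exceeds a large constant times $\epsilon^{-2}$. If the claim fails, we can therefore pad so that $\epsilon^{-2}\le r\le c_2\min\{d,m/\epsilon\}$, with $c_2$ a small constant.

Choose $q=-a\operatorname{sign}(u_1,\dots,u_m)/\sqrt m$, where $a$ is defined by $\sqrt{1-p}\,\langle u,q\rangle=-20\epsilon\sqrt p$. Suppose that $\mathcal E$ holds and $S_m\ge c_1\sqrt{m/d}$. Then $a^2\le1200\,\epsilon^2r/(c_1^2m)\le\epsilon$, so $e_0+q\in K$ by (10). By (11) and $\epsilon\le1/100$,
$$\|P(e_0+q)\|^2\le\big((1-20\epsilon)^2+\epsilon\big)(1+10\epsilon)\frac rd\le(1-25\epsilon)\frac rd .$$
By Chebyshev's inequality, a fixed positive example $x$ satisfies $\|Px\|^2\ge(1-10\epsilon)B^2r/d$ with probability at least $0.98$. So $P$ is bad with probability at least $0.92$. This contradicts Lemma 10 and proves the claim.

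It remains to choose the parameters. If $k\ge2$, take $j=1$, $s=\min\{k-1,\lfloor\rho/4\rfloor\}$ and $t=\sqrt s$. This instance has $\tau_k=0$ and $m=\Omega(\min\{\rho,k\})$.

For any $k$, we can also take
$$t=\frac\kappa2,\qquad s=\min\Big\{\Big\lfloor\frac{\kappa^2}{4\epsilon}\Big\rfloor,\Big\lfloor\frac\rho4\Big\rfloor\Big\},\qquad j=\min\Big\{\Big\lfloor\frac{\rho-1}s\Big\rfloor,\Big\lfloor\log_2\frac n{2s}\Big\rfloor\Big\}\ge1 .$$
This instance has at most $n$ points, rank at most $\rho$, and $\tau_k\le B\le\kappa$. If either minimum is attained by its term involving $\rho$, then $m=\Omega(\rho)$. Otherwise $m=\Omega(\Lambda(\kappa^2/\epsilon))$. The better of the two instances gives the stated bound. ∎

### 4.2 The soft margin

*Proof of Theorem 3(b).* The term $\ell/\epsilon^2$ follows from part (a). We assume $r\le d/20$ and prove $r=\Omega(\rho/(\epsilon\theta))$.

Let $N=2\lfloor\rho/8\rfloor$. Let $v_0,\dots,v_{N-1}$ be a uniformly random orthonormal system, independent of $R$, and put $a_i=R^Tv_i$. We will bound the coefficients of the regression of $a_0$ on $a_1,\dots,a_m$ from above using the guarantee, and from below using the rank of $R$.

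*Step 1: what the guarantee forces.* Take the two points $\pm v_0$ with $C=1/2$. Then $w^*=v_0$ and $H=0$, while $C\tilde H=(1-\|a_0\|^2)_+$. So (4) gives $\|a_0\|^2\ge1-\theta$ with probability at least $1-\delta$.

Next fix $100\le j<N$ and $t>0$, and let $C=1/\epsilon$. Take the symmetric data set with positive examples $v_0/(2C)$ and $v_0\pm tv_i$ for $1\le i\le j$. Its objective is
$$\tfrac12\|w\|^2+\big(2C-\langle w,v_0\rangle\big)_++2C\sum_{i,\pm}\big(1-\langle w,v_0\pm tv_i\rangle\big)_+ .$$
The vector $v_0$ minimizes the sum of the first two terms and makes the third vanish. Hence $w^*=v_0$, $CH=2C-1$ and $B^2=1+t^2$.

By exchangeability, $\|a_0\|\le\max_{1\le i\le j}\|a_i\|$ with probability at least $0.99$, and then $\tilde B^2\ge B^2\|a_0\|^2$. With probability at least $0.97$, this holds together with $\|a_0\|^2\ge1-\theta$, (3) and (4). Work on that event, and write $z=\tilde w^*$ and $u_i=\langle z,a_i\rangle$.

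From (3) we get $\|a_0\|^2\|z\|^2\le1+\epsilon$. Thus $u_0\le1+\epsilon$ and $\|z\|^2\le1+4\theta$. From (4),
$$2C\sum_{i,\pm}(1-u_0\mp tu_i)_+\le u_0-1+\theta\le1,$$
so $u_0\pm tu_i\ge1-\epsilon$ for each $i$. Consequently
$$\|z\|^2\le1+4\theta,\qquad u_0\ge1-\epsilon,\qquad|u_i|\le2\epsilon/t\quad(1\le i\le j).\tag{12}$$

Since $u_0<2C$, stationarity gives $z=a_0+\sum_{i,\pm}\beta_{i,\pm}(a_0\pm ta_i)$ with all $\beta_{i,\pm}\ge0$. Let $\beta$ be their sum. Taking the inner product with $z$ gives $1+4\theta\ge(1-\epsilon)(1+\beta)$, so $\beta\le6\theta$. Thus, for some $\psi\in\mathbb R^j$,
$$z=(1+\beta)a_0+\sum_{i=1}^j\psi_ia_i,\qquad\beta\ge0,\qquad\|\psi\|_1\le6\theta t .\tag{13}$$

*Step 2: a well-conditioned block.* Let $M$ be the Gram matrix of $a_0,\dots,a_{N-1}$. Apply (12) with $j=N-1$. For each $t$, with probability at least $0.97$, some $z$ satisfies $\|z\|^2\le3$, $\langle z,a_0\rangle\ge0.99$, and $|\langle z,a_i\rangle|\le1/t$ for all $i\ge1$.

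These events decrease as $t$ grows. By compactness, with probability at least $0.97$ such a $z$ exists that is orthogonal to $a_1,\dots,a_{N-1}$. In that case
$$x^TMx\ge1/4\qquad\text{whenever }x_0=1.\tag{14}$$

The law of $M$ is invariant under orthogonal conjugation, so we may take its eigenbasis to be Haar and independent of its eigenvalues. Let $\Pi$ project onto the bottom $N/2$ eigenvectors, and let $\lambda_*$ be the largest of their eigenvalues.

The vector $x=\Pi e_0/\|\Pi e_0\|^2$ has $x_0=1$ and $x^TMx\le\lambda_*/\|\Pi e_0\|^2$. The event $\|\Pi e_0\|^2\ge1/2$ has probability $1/2$ and is independent of $\lambda_*$. So (14) implies $\Pr[\lambda_*<1/8]\le0.06$.

Let $m=\lfloor c_3N\rfloor$ with $c_3$ small; for large $\rho_0$ we have $m\ge100$. By Lemma 5, with probability at least $0.99$, we have $\|(I-\Pi)x\|^2\ge\|x\|^2/4$ on $\operatorname{span}\{e_1,\dots,e_m\}$. Put $V=[v_1,\dots,v_m]$ and $G=R^TV$. Since $M\succeq\lambda_*(I-\Pi)$, with probability at least $0.93$,
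$$G^TG\succeq I/32 .\tag{15}$$

*Step 3: the regression coefficients are small.* When $G^TG$ is invertible, let $J=(G^TG)^{-1}G^TR^T$ and $\chi=Jv_0$. Otherwise let $\chi=0$.

Apply Step 1 with $j=m$ and $t=\sqrt{m\epsilon/\theta}$. Multiplying (13) by $(G^TG)^{-1}G^T$ gives $(1+\beta)\chi=(G^TG)^{-1}G^Tz-\psi$. By (12), (13) and (15), with probability at least $0.9$ the matrix $G^TG$ is invertible and
$$\|\chi\|_1\le64\epsilon m/t+6\theta t=70\sqrt{m\epsilon\theta}.\tag{16}$$

*Step 4: the regression coefficients are large.* Let $\Pi_R$ project onto the range of $R$. By Markov's inequality, $\|\Pi_RV\|_F^2\le10mr/d$ except with probability $0.1$. When $J$ is defined, $J\Pi_RV=JV=I_m$, so $m\le\|J\|_F\|\Pi_RV\|_F$. Hence
$$\|J(I-VV^T)\|_F^2=\|J\|_F^2-m\ge\frac{md}{10r}-m\ge\frac{md}{20r}.$$

Given $R$ and $V$, write $v_0=g/\|g\|$, with $g$ standard Gaussian in the orthogonal complement of the columns of $V$. The variable $Y=\|Jg\|^2/\mathbb E\|Jg\|^2$ is a convex combination of independent $\chi_1^2$ variables. Therefore $\mathbb Ee^{-400Y}\le801^{-1/2}$, and so $\Pr[Y\le1/400]\le0.1$. Also $\|g\|^2\le10d$ except with probability $0.1$. Outside these exceptional events, $\|\chi\|^2\ge m/(80000\,r)$.

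Replacing $V$ by $VO$ for an orthogonal $O$ replaces $\chi$ by $O^T\chi$. So the law of $\chi$ is rotation invariant, and Lemma 9 gives $\|\chi\|_1\ge c_1\sqrt m\,\|\chi\|$ except with probability $0.01$.

The exceptional probabilities in Steps 3 and 4 sum to at most $0.41$. Thus (16) and $\|\chi\|_1=\Omega(m/\sqrt r)$ hold together with positive probability. This forces $r=\Omega(m/(\epsilon\theta))$, and $m=\Omega(\rho)$. ∎

### 4.3 The leading constant

*Proof of Theorem 4.* Let $r_0=(1+\epsilon)\rho/(\epsilon+\rho/d)$ and
$$\varphi(r)=\frac{1-\rho/d}{1-\rho/r}.$$
Then $\varphi(r_0)=1+\epsilon$, and $\rho/r_0$ stays in a compact subinterval of $(0,1)$. Fix a small $\eta>0$ and let $r$ be $(1\pm\eta)r_0$, rounded. Then $\varphi(r)$ is bounded away from $1+\epsilon$, lying below it for the plus sign and above it for the minus sign. We may assume $r<d$, since otherwise the identity map serves.

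Let $F$ be a $\rho$-dimensional subspace containing the data. Put $w=w^*/\|w^*\|$ and $E=F\cap w^\perp$. Almost surely, $\operatorname{range}(P)\cap E^\perp$ is a uniformly random subspace of dimension $r-\rho+1$ in $E^\perp$, which has dimension $d-\rho+1$. Let $z$ be the projection of $w$ onto it. By concentration of the Beta distribution, with probability $1-o(1)$,
$$\omega:=\|z\|^2=\operatorname{dist}^2(Pw,PE)=(1+o(1))\frac{r-\rho}{d-\rho}=(1+o(1))\frac{r/d}{\varphi(r)} .$$

For the upper bound, note that $\langle z/\omega,Px\rangle=\langle w,x\rangle$ for all $x\in F$. Hence $\tilde\gamma^{*2}\ge\omega\gamma^{*2}$. Since $\log n=o(r)$, (JL) gives $\tilde B^2\le(1+o(1))B^2r/d$ with probability $1-o(1)$. The squared ratio thus grows by a factor of at most $(1+o(1))\varphi(r)$, so the plus sign suffices.

For the lower bound, take $\mathcal D(\rho-1,1,t)$. As $t\to\infty$, the sets $K$ increase to $e_0+E$. So for large enough $t$, we have $\min_K\|Px\|^2=\omega$ with probability $1-o(1)$. A fixed positive example has $\|Px\|^2=(1+o(1))B^2r/d$ with probability $1-o(1)$. For the minus sign, $P$ is therefore bad with probability $1-o(1)>2\delta$, and Lemma 10 rules out every $R$. Letting $\eta\to0$ completes the proof. ∎

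## 5. Conclusions and open problems

Preserving the radius-to-margin ratio of an SVM is cheaper than embedding the span of the data. For separable data the rank is multiplied by $1/\epsilon$ rather than $1/\epsilon^2$. It can also be replaced by an effective rank, and the resulting bound is optimal among oblivious linear maps.

For the soft margin at a prescribed penalty, the saving is paid for in hinge loss, and $\rho/(\epsilon\theta)$ is the optimal trade-off. In particular, the order $\rho/\epsilon^2$ is unavoidable if one insists on $\theta=\epsilon$.

We leave two questions open. First, for the soft margin on approximately low-rank data, we have not shown that the dependence on $\mu$ and $\theta$ inside $\hat\rho(\epsilon\theta/\mu^2)$ is optimal. Second, we do not know how sparse $R$ can be at the optimal dimension.
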